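\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dftn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cond}{cond}

\title{The Worst-Case Price of Thick Restarting in the\\ Preconditioned Lanczos+K Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The TRPL+K eigensolver of Wu, Xue and Stathopoulos restarts a preconditioned Krylov iteration every $m$ steps, keeping $p$ current and $l$ previous Ritz vectors. Its convergence theory covers only $p=1$. In this paper we show that the rate known for $p=1$ does not extend to thick restarting, and we determine what replaces it. We assume exact arithmetic, a simple lowest eigenvalue, a fixed positive definite preconditioner, and a starting block whose first vector is arbitrarily accurate. Let $\kappa$ and $\exp(L)$ bound the condition numbers of the problem with and without preconditioning, both larger than an absolute constant. For fixed $p\ge2$, $1\le l<p$ and $1\le\Lambda\le\kappa$, the worst-case number of cycles needed to reduce the eigenvalue error by the factor $\exp(-\Lambda)$ is of exact order $\kappa\Lambda/m^2+\min\{\kappa\Lambda,\sqrt{\kappa\Lambda L}\}$. If $L\le\kappa\Lambda$, the best restart length therefore costs on the order of $(\kappa\Lambda)^{3/4}L^{1/4}$ applications of the preconditioner, against $O(\sqrt\kappa\,\Lambda)$ for $p=1$. The loss comes from a projection inside the Krylov recurrence and disappears when that projection is postponed.
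\end{abstract}

\section{Introduction}
Eigensolvers for very large symmetric matrices usually need both restarting, to bound their memory, and preconditioning, to bound their iteration counts. Restarting with several Ritz vectors is normally considered harmless, because more of the computed information is kept.

We consider the lowest eigenpair $(\lambda_1,v_1)$ of a symmetric matrix $A\in\R^{n\times n}$ with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$. A symmetric positive definite (SPD) preconditioner $M$ is fixed. Two numbers describe the problem:
\begin{equation}
\kappa(A,M)=\frac{\text{largest eigenvalue of }M(A-\lambda_1I)}{\text{smallest positive eigenvalue of }M(A-\lambda_1I)},
\qquad
\Gamma(A)=\frac{\lambda_n-\lambda_1}{\lambda_2-\lambda_1}.
\end{equation}
We write $\mathcal P(\kappa,L)$ for the set of pairs $(A,M)$, of any order, with $\kappa(A,M)\le\kappa$ and $\log\Gamma(A)\le L$.

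The preconditioned Lanczos method \cite{MS} and the inverse free Krylov method \cite{GY} restart with a single vector. With cycles of length about $\sqrt\kappa$, they locally reduce the eigenvalue error by $\exp(-\Lambda)$ in $O(\sqrt\kappa\,\Lambda)$ applications of $M$. Wu, Xue and Stathopoulos \cite{WXS} added thick restarting \cite{WS} and locally optimal restarting \cite{Kn,SS} to this scheme, and called the result TRPL+K. They analyze the case of one retained Ritz vector, for which they carry over the Chebyshev-type bound of \cite{GY} and give a conditional quasi-optimality theorem. Their comparative experiments, which are very favorable, retain eight vectors. It is natural to expect that the guarantees extend to that setting.

In this paper we show that the rate guarantee does not extend. Suppose that $p\ge2$ Ritz vectors and $1\le l<p$ previous vectors are kept, that $\kappa$ and $L$ exceed absolute constants, and that $1\le\Lambda\le\kappa$. In exact arithmetic, the worst-case local number of cycles of length $m$ is
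\begin{equation}\label{eq:main}
\frac{\kappa\Lambda}{m^2}+\min\bigl\{\kappa\Lambda,\sqrt{\kappa\Lambda L}\bigr\},
\end{equation}
up to factors that depend only on $p$. The second term does not decrease with $m$. As a result, no restart length brings the dependence of the total work on $\kappa$ below $\kappa^{3/4}$. When $L\ge\kappa\Lambda$, an entire cycle of any length is worth only a bounded number of steepest descent steps in the worst case. On the examples that give the second term, discarding all Ritz vectors but the first reaches the tolerance in \emph{one} cycle.

Section 2 reviews related work and compares the search spaces. Section 3 defines the cost that we measure. Section 4 proves the upper and lower bounds, with the proofs of the lemmas deferred to Appendix A.

\section{Background and Related Work}
\subsection{Convergence Bounds and Slow Examples}
The closest results are \cite[Theorem 3.4]{GY} and its version in \cite[Theorem 1]{WXS}. They bound the asymptotic error reduction per cycle by the square of a polynomial min--max value of degree $m$. Ovtchinnikov \cite{Ov}, Benner and Liang \cite{BL}, and Shen and Liang \cite{SL} study the further gain from previous iterates. These analyses use search spaces that contain an unprojected Krylov space. Liang and Ye \cite{LY} extend the theory of \cite{GY} to a recurrence that deflates eigenvectors already computed. In TRPL+K the vectors projected out may be far from eigenvectors, and they change in every cycle. We know of no earlier worst-case complexity result for this situation.

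Knyazev and Lashuk \cite{KL} showed that a varying preconditioner can reduce conjugate gradients to the steepest descent rate. Here the preconditioner is fixed, and the variation is produced by the method itself.

We borrow several ideas. Our upper bound uses a perturbed Chebyshev recurrence, as in Golub and Overton \cite{GO}. Our first example combines the classical extremal weights at the Chebyshev points \cite{Gr} with the observation of Crowder and Wolfe \cite{CW} and Powell \cite{Po} that a wrongly started conjugate gradient iteration converges only linearly. Our second example prescribes the iterates first and finds the matrices afterwards, in the spirit of \cite{GPS}.

\subsection{Comparison of Search Spaces}
Let $\K_m(C,u)=\spn\{u,Cu,\dots,C^{m-1}u\}$. For an iterate $x$ with Rayleigh quotient $\rho$, the method of \cite{GY} searches $\K_{m+1}(M(A-\rho I),x)$. TRPL+K instead generates its Krylov block with $(I-XX^T)M(A-\rho I)$, where $X$ holds the retained Ritz vectors.

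If $X=x$, the two constructions give the same space once $x$ is included. If $X$ has a second column, each projection subtracts a multiple of that column, and the next step applies $M(A-\rho I)$ to it. The resulting space need not contain the single-vector Krylov space. Our results measure the effect of this difference.

\section{The TRPL+K Method and Its Local Cost}
Fix integers $p,m\ge1$ and $0\le l\le p$. Let $X_k=[x_{k,1},\dots,x_{k,p}]$ hold orthonormal Ritz vectors with Ritz values $\rho_k=\theta_{k,1}\le\dots\le\theta_{k,p}$. The block $X_0$ consists of the Ritz vectors of an arbitrary $p$-dimensional space. While the first eigenpair is the target, TRPL+K \cite[equation (3.2) and Algorithm 1]{WXS} sets $C_k=(I-X_kX_k^T)M(A-\rho_kI)$ and takes for $X_{k+1}$ the $p$ lowest Ritz vectors of $A$ in
\begin{equation}\label{eq:space}
\operatorname{range}(X_k)+\K_m(C_k,C_kx_{k,1})+\spn\{x_{k-1,1},\dots,x_{k-1,l}\}.
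\end{equation}
The last term is absent for $k=0$. Each cycle applies $M$ a total of $m$ times. Arithmetic is exact throughout.

\begin{dftn}
The local cycle count $\N=\N(p,m,l;\kappa,L,\Lambda)$ is the least integer $N$ with the following property. For every $(A,M)\in\mathcal P(\kappa,L)$ there is $\rho_*>0$ such that every starting block with $\rho_0-\lambda_1\le\rho_*$ gives
\begin{equation}\label{eq:target}
\rho_N-\lambda_1\le\exp(-\Lambda)\,(\rho_0-\lambda_1).
\end{equation}
\end{dftn}

This is the regime of \cite{WXS}, in which the initial error angle tends to zero. A lower bound on $\N$ thus holds for arbitrarily accurate first vectors.

\section{Worst-Case Convergence Analysis of TRPL+K}
\subsection{Preliminaries}
The symbols $\lesssim$ and $\gtrsim$ hide absolute positive constants. Shifting $A$ or scaling $M$ does not change the iteration, so we take $\lambda_1=0$.

The energy product $\ip uv=u^TAv$, with norm $|\cdot|$, is an inner product on $H=\R^n/\spn\{v_1\}$. The operator $T=MA$ is SPD on $H$, with condition number $\kappa(A,M)$. The Euclidean norm on $\R^n$ is $\|\cdot\|$.

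\subsection{Progress in one cycle}
In cycle $k$, let $Y=\spn\{x_{k,2},\dots,x_{k,p}\}$, and let $\hat g$ denote the energy-orthogonal projection of $g$ onto $Y^\perp\subset H$. The Krylov block $G=\K_m(C_k,C_kx_{k,1})$ is orthogonal to $Y$ in the Euclidean sense. We measure its failure to be so in the energy sense by the \emph{tilt}
\[
t_k=\max_{0\ne g\in G}\frac{|g-\hat g|}{|\hat g|}.
\]
For $p=1$ we have $t_k=0$. The next two lemmas show that about $1/t_k$ inner steps are useful, and that a large tilt forces the other Ritz values down.

\begin{lem}\label{lem:progress}
There is an absolute constant $c>0$ with the following property. Let $\rho_k>0$ be sufficiently small, depending only on $A,M,m$. Let $1\le m'\le m$ be an integer with $m'=1$ or $m't_k\le1/300$. Then
\[
\rho_{k+1}\le\bigl(1-c\min\{1,m'^2/\kappa(A,M)\}\bigr)\rho_k .
\]
\end{lem}

\begin{lem}\label{lem:potential}
For $p\ge2$ and sufficiently small $\rho_k>0$, with a constant depending only on $A$,
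\[
\prod_{j=2}^p\theta_{k+1,j}\le\frac{1+O(\sqrt{\rho_k})}{1+t_k^2}\prod_{j=2}^p\theta_{k,j}.
\]
\end{lem}

\subsection{A limit model}
For the lower bounds we use the limit of the case $p=2$, $l=1$ as $\rho_0\to0$. Let $H$ be a finite-dimensional real inner product space, and let $T$ and $W$ be SPD operators on it. The inner product plays the role of the energy product, and $W$ represents the Euclidean one.

A \emph{state} $(e,y,s)$ consists of an error $e$, a second Ritz vector $y\ne0$ defined up to scaling, and a previous step $s$, which is absent in the first cycle. A cycle of the model forms
\begin{equation}\label{eq:model}
f=\frac{Wy}{\ip{Wy}y},\qquad Pv=v-\ip fv\,y,\qquad S=\spn\{y,s\}+\K_m(PT,PTe).
\end{equation}
The new error $e'$ is the projection of $e$ onto $S^\perp$, and $s'=e'-e$. The new vector $y'$ maximizes $\ip{Wv}v/|v|^2$ on $S$.

We call the cycle \emph{regular} if the maximizing line is unique and $\dim S=m+2$, or $\dim S=m+1$ when $s$ is absent. A regular cycle remains regular under small changes of the state and of $T$, and its result depends continuously on them.

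\begin{lem}\label{lem:transfer}
Let $\cond T\le\kappa$, $\cond W\le\frac12\exp(L)$ and $e_0\perp y_0$. Suppose that the first $N$ cycles of the model from $(e_0,y_0)$ are regular and that $|e_N|^2>\exp(-\Lambda)|e_0|^2$. Then for all $1\le l<p$ there are $(A,M)\in\mathcal P(\kappa,L)$ and starting blocks with $\rho_0$ arbitrarily close to $\lambda_1$ for which \eqref{eq:target} fails. In particular, $\N>N$.

If also $e_0\in\K_m(T,Te_0)$, then the method with $p=1$, started from the first vectors of these blocks, has $\rho_1-\lambda_1=o(\rho_0-\lambda_1)$.
\end{lem}

\subsection{Two slow examples}
\subsubsection{Short cycles}
In the first example, the second Ritz vector acts only once. It sends the iteration into a slowly decaying rotation.

\begin{lem}\label{lem:rotation}
If $1\le l<p$, $m\le\sqrt\kappa/24$, $L\ge11$ and $\Lambda\ge1$, then $\N\ge\kappa\Lambda/(1152\,m^2)$.
\end{lem}

\subsubsection{Cycles of arbitrary length}
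In the second example, the second Ritz vector is always within $O(\sqrt\delta)$ of an eigenvector of $T$ with a large eigenvalue $1/\delta$. This eigenvalue amplifies a small tilt of the projection. The error then loses only a fraction $6a$ of its energy per cycle, while the second Ritz value decreases by a fraction $O(\delta)$ after a short initial phase.

Let $m\ge5$, $N\ge1$ and $0<a,\delta\le c_0$, where $c_0$ is a sufficiently small absolute constant. The symbol $\sim$ means that the ratio tends to one as $\max\{a,\delta\}\to0$. Sums over $i$ run from $1$ to $3$.

\emph{Scalars.} Put
\[
(\tau_1,\tau_2,\tau_3)=(a,3,1/\delta),\qquad q=1-6a,\qquad r_i=\frac q{1-\tau_i},
\]
\[
w_1=1,\qquad w_2=\frac23\Bigl(\frac a{1-a}-\frac{a\delta}{1-\delta}\Bigr),\qquad w_3=a\delta,\qquad w=\sum w_i .
\]
Define $\gamma_i=\sqrt{w_i(q-r_i^2)}$, and define $b$ by $(1+b)\sum\gamma_i^2=q(1-q)w$. Let $\eta\in\R^3$ be the unit vector for which $(\gamma_i\eta_i)$ is a positive multiple of $(r_2-r_3,\,r_3-r_1,\,r_1-r_2)$. Set $\Omega=\sum\tau_i\gamma_i\eta_i$. Direct substitution gives
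\begin{equation}\label{eq:ids}
\sum\tau_ir_iw_i=0,\qquad\sum r_iw_i=qw,\qquad\sum\gamma_i\eta_i=\sum r_i\gamma_i\eta_i=0,
\end{equation}
and
\begin{equation}\label{eq:sizes}
\begin{gathered}
(r_i)\sim(1,-\tfrac12,-\delta),\qquad(\gamma_i^2)\sim(4a,\tfrac a2,a\delta),\qquad b\sim\tfrac13,\\
(\eta_i)\sim\bigl(-\tfrac16\sqrt\delta,\,-\tfrac{2\sqrt2}3\sqrt\delta,\,1\bigr),\qquad\Omega\sim\sqrt{a/\delta}.
\end{gathered}
\end{equation}
We also need the polynomials
\begin{equation}\label{eq:R}
\chi(z)=\prod(z-\tau_i),\qquad R(z)=\chi(z)^2\Bigl(\sum\frac{\tau_ir_iw_i}{z-\tau_i}\Bigr)\Bigl(\sum\frac{\eta_i^2}{z-\tau_i}\Bigr).
\end{equation}
The polynomial $R$ does not vanish at $0,1,\tau_1,\tau_2,\tau_3$. Indeed, both sums have nonzero residues at each $\tau_i$. At $z=0$ the first sum equals $-qw$ and the second is negative. At $z=1$ the first is positive and the second is $\sim(\frac1{36}-\frac49-1)\delta$.

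\emph{Spaces.} Let $H$ be the orthogonal sum of spaces $J_{-1},\dots,J_N$ and $D_0,\dots,D_{N-1}$. Spaces with other indices are zero. Each $J_k$ has an orthonormal basis $\xi_{k,1},\xi_{k,2},\xi_{k,3}$, and each $D_k$ has dimension $m-5$. Define $T_0\xi_{k,i}=\tau_i\xi_{k,i}$. On the spaces $D_k$, let $T_0$ be diagonal, with entries in $(1,3)$ that are all distinct and are not zeros of $R$.

\emph{Intended iterates.} Put $\omega_0=1$ and $\omega_k=q^{k/2}\sqrt{1-b^2}$ for $k\ge1$. Define
\begin{equation}\label{eq:rec}
\begin{gathered}
e_{0,i}=\sqrt{w_i}\,\xi_{-1,i},\qquad e_{1,i}=r_ie_{0,i}+\gamma_i\xi_{0,i},\\
e_{k+1,i}=r_ie_{k,i}+b\,(r_ie_{k,i}-qe_{k-1,i})+\omega_k\gamma_i\xi_{k,i}\qquad(1\le k\le N),
\end{gathered}
\end{equation}
and
\[
e_k=\sum e_{k,i},\qquad s_k=e_{k+1}-e_k,\qquad y_k=\sum\eta_i\xi_{k,i},\qquad n_k=\sum(r_ie_{k,i}+\omega_k\gamma_i\xi_{k,i}).
\]
Let $E_k=\spn\{e_{k,1},e_{k,2},e_{k,3}\}$ and $V_k=E_k\oplus J_k$. The intended search space of cycle $k<N$ is
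\begin{equation}\label{eq:Sk}
S_k=(V_k\cap n_k^\perp)+D_k+\spn\{y_{k+1},s_{k-1}\},
\end{equation}
with $s_{-1}$ omitted.

The next four lemmas realize this sequence in the model. They supply, in turn, the error updates, the projections, the operator $W$ and the operator $T$.

\begin{lem}\label{lem:traj}
For $0\le k\le N$ we have $|e_{k,i}|^2=q^kw_i$, and $n_k$ is orthogonal to $y_k$ and $T_0e_k$. For $k<N$, the projection of $e_k$ onto $S_k^\perp$ is $e_{k+1}$. Moreover, $\dim S_0=m+1$ and $\dim S_k=m+2$ for $k\ge1$.
\end{lem}

\begin{lem}\label{lem:f}
Put $\zeta_1=1$ and $\zeta_k=0$ for $k\ne1$. For $0\le k\le N$ there are vectors $f_k=y_k+h_k$, with $h_k\in J_{-1}+\dots+J_k$, such that:
\begin{enumerate}
\item[(a)] the projection of $f_k$ onto $V_k$ is $(T_0-\zeta_kI)n_k/(\omega_k\Omega)$;
\item[(b)] $h_k\perp y_k$, and $h_k\perp S_{k-1}$ if $k\ge1$;
\item[(c)] for $k\ne1$, $h_k\in J_{k-3}+\dots+J_k$, $|h_k|\lesssim\sqrt\delta$, and $|\ip{h_k}{y_j}|\lesssim\delta$ for all $j$;
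\item[(d)] $h_1$ is orthogonal to every $y_j$, $|h_1|^2\lesssim\delta/a$, and $|\ip{h_1}v|\lesssim(k+1)\sqrt\delta\,|v|$ for $v\in S_k$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:W}
There are an absolute constant $\beta$ and an SPD operator $W$ with
\[
\cond W\lesssim(1+\delta/a)\exp(\beta\delta N)
\]
such that the following hold for $0\le k<N$. The vector $Wy_k/\ip{Wy_k}{y_k}$ differs from $f_k$ by an element of $\spn\{y_j:j\ge k+2\}$. The line through $y_{k+1}$ is the unique maximizer of $\ip{Wv}v/|v|^2$ on $S_k$.
\end{lem}

\begin{lem}\label{lem:T}
For every $\epsilon>0$ there is a symmetric operator $T$ within $\epsilon$ of $T_0$, and equal to $T_0$ on $J_{-1}$, with the following property. The model $(T,W)$ started at $(e_0,y_0)$ performs $N$ regular cycles, and its final error is within $\epsilon$ of $e_N$.
\end{lem}

\subsection{Main theorems}
We now assemble the results in three steps.
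\begin{enumerate}
\item The total decrease available to the unwanted Ritz values limits the tilt, which gives an upper bound.
\item The second example spends this decrease evenly over the cycles, which gives a lower bound independent of $m$.
\item Adding the first example makes the bounds match for every $m$.
\end{enumerate}

\begin{thm}\label{thm:upper}
For all $p,m\ge1$, $0\le l\le p$ and $\kappa,L,\Lambda\ge1$,
\[
\N\lesssim\Lambda+\frac{\kappa\Lambda}{m^2}+\min\bigl\{\kappa\Lambda,\sqrt{(p-1)\kappa\Lambda L}\bigr\}.
\]
\end{thm}
\begin{proof}
For $p=1$, apply Lemma \ref{lem:progress} with $m'=m$. Now let $p\ge2$ and $L'=(p-1)L$. Fix $N$, and assume $\rho_N>0$, since otherwise there is nothing to prove. The values $\rho_k$ do not increase, and $\theta_{k,j}\in[\lambda_2,\lambda_n]$ for $j\ge2$. For sufficiently small $\rho_0$, Lemma \ref{lem:potential} therefore gives
\[
\sum_{k<N}\log(1+t_k^2)\le L'+1\le2L'.
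\]
Since $\log(1+t^2)\ge\frac12\min\{1,t^2\}$, at least $N/2$ cycles satisfy $\min\{1,t_k^2\}\le8L'/N$. In these cycles, the largest $m'$ allowed in Lemma \ref{lem:progress} satisfies $m'^2\gtrsim\min\{m^2,\max\{1,N/L'\}\}$. Hence
\[
\log\frac{\rho_0}{\rho_N}\gtrsim N\min\Bigl\{1,\frac{m^2}\kappa,\frac{\max\{1,N/L'\}}\kappa\Bigr\}.
\]
This implies \eqref{eq:target} when $N$ is a sufficiently large absolute multiple of the stated bound.
\end{proof}

\begin{thm}\label{thm:sep}
There are absolute constants $\kappa_0$ and $L_0$ with the following property. Let $\kappa\ge\kappa_0$, $L\ge L_0$, $1\le\Lambda\le\kappa$, $1\le l<p$ and $m\ge5$. Then there are $(A,M)\in\mathcal P(\kappa,L)$ and starting blocks with $\rho_0$ arbitrarily close to $\lambda_1$ for which \eqref{eq:target} requires
\[
N\gtrsim\min\bigl\{\kappa\Lambda,\sqrt{\kappa\Lambda L}\bigr\}.
\]
With the same $A$, $M$, $m$ and first starting vector, the method with $p=1$ satisfies \eqref{eq:target} after one cycle.
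\end{thm}
\begin{proof}
Use the second example with
\[
\delta=\min\bigl\{c_0,\sqrt{L/(\kappa\Lambda)}\bigr\},\qquad a=\frac4{\kappa\delta},\qquad N=\lfloor c_1\Lambda/a\rfloor,\qquad c_1=\min\{\tfrac1{48},\tfrac1\beta\}.
\]
We have $a\le\max\{4/(\kappa c_0),4/\sqrt L\}$. Thus $a\le c_0$ and $N\ge1$ if $\kappa_0$ and $L_0$ are large. Also $\delta/a\le L/(4\Lambda)$, so Lemma \ref{lem:W} gives $\cond W\lesssim(1+L)\exp(L/4)$. For large $L_0$ it follows that $\cond W\le\frac12\exp(L)$.

Next, $\cond T_0=1/(a\delta)=\kappa/4$, and
\[
|e_N|^2/|e_0|^2=q^N\ge\exp(-12aN)\ge\exp(-\Lambda/4).
\]
With a small $\epsilon$ in Lemma \ref{lem:T}, the hypotheses of Lemma \ref{lem:transfer} hold. So more than $N$ cycles are needed, and $\Lambda/a=\frac14\min\{c_0\kappa\Lambda,\sqrt{\kappa\Lambda L}\}$.

Finally, $e_0\in J_{-1}$ is a sum of three eigenvectors of $T$. Hence $e_0\in\K_3(T,Te_0)$, and the last part of Lemma \ref{lem:transfer} applies.
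\end{proof}

We may take $\kappa_0\ge96^2$ and $L_0\ge11$, and we can now state the main result.

\begin{thm}\label{thm:main}
Let $\kappa\ge\kappa_0$, $L\ge L_0$, $1\le\Lambda\le\kappa$ and $1\le l<p$. For every $m\ge1$, with $B_m$ denoting the quantity \eqref{eq:main},
\[
B_m\lesssim\N\lesssim\sqrt p\,B_m .
\]
If in addition $L\le\kappa\Lambda$, then
\[
(\kappa\Lambda)^{3/4}L^{1/4}\lesssim\min_{m\ge1}\,m\N\lesssim\sqrt p\,(\kappa\Lambda)^{3/4}L^{1/4}.
\]
In contrast, $\min_m m\N\lesssim\sqrt\kappa\,\Lambda$ for $p=1$ and $l\in\{0,1\}$.
\end{thm}
\begin{proof}
Since $\Lambda\le\min\{\kappa\Lambda,\sqrt{\kappa\Lambda L}\}$, the upper bound on $\N$ follows from Theorem \ref{thm:upper}. For the lower bound there are three cases. If $m\le4$, Lemma \ref{lem:rotation} gives $\N\gtrsim\kappa\Lambda$. If $5\le m\le\sqrt\kappa/24$, we combine Lemma \ref{lem:rotation} with Theorem \ref{thm:sep}. If $m>\sqrt\kappa/24$, then $m\ge5$ and $\kappa\Lambda/m^2\lesssim\Lambda$, so Theorem \ref{thm:sep} suffices.

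For $L\le\kappa\Lambda$ we have
\[
mB_m=\frac{\kappa\Lambda}m+m\sqrt{\kappa\Lambda L}\ge2(\kappa\Lambda)^{3/4}L^{1/4},
\]
and $m=\lceil(\kappa\Lambda/L)^{1/4}\rceil$ attains this order. For $p=1$, take $m=\lceil\sqrt\kappa\rceil$ in Theorem \ref{thm:upper}.
\end{proof}

\noindent{\bf Remark.} The lower bound does not need an exponentially ill-conditioned matrix. For large $\kappa$ it holds, for instance, with $\Gamma(A)\le\kappa^2$. The second term of \eqref{eq:main} describes a long transient. It cannot be seen in an asymptotic convergence factor, because for fixed $\kappa$ and $L$ the corresponding term in Theorem \ref{thm:upper} grows only like $\sqrt\Lambda$.

\medskip
\noindent{\bf Remark.} The loss can be avoided. Generate the block $\K_m(\widetilde C,\widetilde Cx_{k,1})$ with $\widetilde C=M(A-\rho_kI)$, and orthogonalize it against $X_k$ only afterwards. This uses the same number of applications of $M$, and the search space now contains that of \cite{GY}. Each cycle thus does at least as well as a cycle with $p=1$ and $l=0$. By Lemma \ref{lem:progress}, the modified method locally needs $\lesssim\Lambda+\kappa\Lambda/m^2$ cycles for every $p$ and $l$.

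\section{Conclusions and future work}
For a fixed thick restart size, and under the hypotheses of Theorem \ref{thm:main}, we have found the worst-case local cost of TRPL+K up to constants. Retaining a second Ritz vector changes the best dependence on the preconditioned condition number from $\kappa^{1/2}$ to $\kappa^{3/4}$.

These results do not conflict with the experiments in \cite{WXS}. The second example has order proportional to $mN$ and relies on a near breakdown of the Krylov recurrence in every cycle. We make no claim about typical problems or floating point arithmetic. It remains open to find the exact dependence on $p$, and to obtain matching lower bounds for $l=0$ and $l=p$.

\appendix
\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{lem:progress}]
Write $x=x_{k,1}$ and $\kappa=\kappa(A,M)$, and drop the index $k$. Scale $M$ so that the spectrum of $T$ lies in $[1/\kappa,1]$. Then so does the spectrum of its compression $\hat T$ to $Y^\perp$. Ritz vectors are energy-orthogonal, so $e=\hat x$ equals $x$ in $H$, and $|e|^2=\rho$. In this proof, the constants in $O(\cdot)$ depend only on $A,M,m$.

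If $z^Tx=0$, the Rayleigh quotients of $z$ and $x$ sum to at least $\lambda_1+\lambda_2$. Thus
\begin{equation}\label{eq:coercive}
|z|^2\ge(\lambda_2-\rho)\|z\|^2 .
\end{equation}
For $0\ne g\in G$, the class $\hat g$ is represented by a nonzero vector in $g+Y$ that is Euclidean-orthogonal to $x$. Hence $\hat g\ne0$ and $t$ is finite.

For $z\in Y^\perp$, the Cauchy--Schwarz inequality gives $|\ip z{T(g-\hat g)}|\le|\hat T^{1/2}z|\,|g-\hat g|$. So the projection of $T(g-\hat g)$ onto $Y^\perp$ has the form $\hat T^{1/2}\varphi(g)$, with $|\varphi(g)|\le t|\hat g|$. Since $\|Ax\|=O(\sqrt\rho)$, the definition of $C$ yields
\begin{equation}\label{eq:inexact}
\widehat{Cx}=\hat Te+O(\rho),\qquad\widehat{Cg}=\hat T\hat g+\hat T^{1/2}\varphi(g)+O(\sqrt\rho\,\|g\|).
\end{equation}
In particular, $G\ne0$ for small $\rho$.

Define $g_0=0$, $g_1=\frac12Cx$ and $g_{j+1}=2g_j-g_{j-1}+Cx-Cg_j$. For $j\le m$ we have $g_j\in G$ and $\|g_j\|=O(\sqrt\rho)$. Write $\hat T=2I-2\cos\Theta$, where $\Theta$ has spectrum in $[\kappa^{-1/2},\pi/3]$. By \eqref{eq:inexact}, the vectors $d_j=e-\hat g_j$ satisfy $d_0=e$, $d_1=(\cos\Theta)e+O(\rho)$ and
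\[
d_{j+1}=2(\cos\Theta)d_j-d_{j-1}+2\sin(\Theta/2)\varphi(g_j)+O(\rho).
\]
Solving this recurrence gives
\begin{equation}\label{eq:duhamel}
\hat g_j=(I-\cos j\Theta)e-\sum_{i=1}^{j-1}\sin((j-i)\Theta)\sec(\Theta/2)\varphi(g_i)+O(\rho).
\end{equation}

Let $Q=\ip e{\min\{1,m'^2\Theta^2\}e}$, so that $Q\ge\min\{1,m'^2/\kappa\}\rho$. For $j\le m'$ we have $|(\sin j\Theta)e|\le\sqrt Q$ and $|(I-\cos j\Theta)e|\le2\sqrt Q$. Also, $\sec(\Theta/2)$ has norm less than $1.2$. Either the sum in \eqref{eq:duhamel} is empty or $m't\le1/300$. For small $\rho$, induction on $j$ therefore gives $|\hat g_j|\le4\sqrt Q$, and then
\[
\ip e{\hat g_j}\ge\ip e{(I-\cos j\Theta)e}-Q/60-O(\rho^{3/2}).
\]
For $0<\phi\le\pi/3$ we have
\[
\frac1{m'}\sum_{j=1}^{m'}(1-\cos j\phi)\ge\frac1{15}\min\{1,m'^2\phi^2\}.
\]
If $m'\phi\le\pi$, this follows from $1-\cos j\phi\ge2j^2\phi^2/\pi^2$. Otherwise it follows from $|\sum_j\cos j\phi|\le1/\sin(\phi/2)\le2\pi/(3\phi)\le2m'/3$.

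Hence, for small $\rho$, some $j\le m'$ has $\ip e{\hat g_j}\ge Q/30$. Represent $\hat g_j$ by $z\in g_j+Y$. Every vector $x-\alpha z$ lies in the search space and has Euclidean norm at least one. Thus
\[
\rho_{k+1}\le\min_\alpha|e-\alpha\hat g_j|^2\le\rho-Q/14400.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:potential}]
Choose $g\in G$ with $\|g\|=1$ that attains $t_k$. Let $\nu_1\le\dots\le\nu_p$ be the Ritz values on $Y+\spn\{g\}$. The Schur complement formula gives $\prod_{j=1}^p\nu_j=|\hat g|^2\prod_{j=2}^p\theta_{k,j}$. Also $\nu_p\ge|g|^2=(1+t_k^2)|\hat g|^2$. Therefore
\[
\prod_{j=1}^{p-1}\nu_j\le(1+t_k^2)^{-1}\prod_{j=2}^p\theta_{k,j}.
\]
Adjoining $x_{k,1}$ borders the projected matrix by a diagonal entry $\rho_k$ and a column of norm $O(\sqrt{\rho_k})$. By \eqref{eq:coercive}, $\nu_1\ge\lambda_2-\rho_k>\rho_k$. Weyl's inequality and the min--max principle now give $\theta_{k+1,j}\le(1+O(\sqrt{\rho_k}))\nu_{j-1}$ for $2\le j\le p$.
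\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
First let $p=2$ and $l=1$. On $\R\oplus H$ set
\[
A=\operatorname{diag}(0,W^{-1}),\qquad M=\operatorname{diag}(1,W^{1/2}TW^{1/2}).
\]
Represent the vector $(\alpha,W^{1/2}z)$ by the coordinates $(\alpha,z)$. In these coordinates, the energy form is $\mathsf A=\operatorname{diag}(0,I)$, the Euclidean form is $\mathsf B=\operatorname{diag}(1,W)$, and
\[
M(A-\rho I):(\alpha,z)\mapsto(-\rho\alpha,\,Tz-\rho TWz).
\]
Thus $\kappa(A,M)=\cond T$ and $\Gamma(A)=\cond W$.

Start from $\spn\{(1,\sigma e_0),(0,y_0)\}$ and let $\sigma\to0$. Let $(e_k,y_k,s_{k-1})$ be the states of the model. We claim that for $k\le N$, after scaling,
\begin{equation}\label{eq:limit}
x_{k,1}=(1,\sigma e_k+o(\sigma)),\qquad x_{k,2}\to(0,y_k).
\end{equation}

Assume this up to index $k<N$. Then $\rho_k=O(\sigma^2)$, and $C_k$ tends to the map $(\alpha,z)\mapsto(0,PTz)$. Moreover,
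\[
C_kx_{k,1}/\sigma\to(0,PTe_k),\qquad(x_{k,1}-x_{k-1,1})/\sigma\to(0,s_{k-1}).
\]
By regularity, the space \eqref{eq:space} is spanned by $x_{k,1}$ and the columns of a matrix $Z\to(0,Z_0)$, where $Z_0$ is a basis of the space $S$ in \eqref{eq:model}. On the limit space $\R\oplus S$, the two lowest Ritz values are simple, with Ritz vectors $(1,0)$ and $(0,y_{k+1})$. This gives the claim for $x_{k+1,2}$, and it allows us to write $x_{k+1,1}=x_{k,1}+Zc$. The Ritz condition is
\[
Z^T(\mathsf A-\rho_{k+1}\mathsf B)Zc=-Z^T(\mathsf A-\rho_{k+1}\mathsf B)x_{k,1}.
\]
As $\rho_{k+1}=O(\sigma^2)$, we get $c/\sigma\to-(Z_0^TZ_0)^{-1}Z_0^Te_k$. This is \eqref{eq:limit} for $k+1$. The same argument with $S=\spn\{y_0\}\perp e_0$ proves the case $k=0$. Hence $\rho_N/\rho_0\to|e_N|^2/|e_0|^2$.

For $p>2$, let $\lambda$ be the smallest positive eigenvalue of $A$. Append $p-2$ coordinates on which $A$ is diagonal with distinct entries in $(\lambda/2,\lambda)$. Extend $M$ diagonally so that the new eigenvalues of $MA$ equal an eigenvalue of $T$. This preserves $\kappa(A,M)$ and at most doubles $\Gamma(A)$.

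Add the new coordinate vectors to the starting space. The second Ritz value of the original block is at least $\lambda$, so for small $\sigma$ the new vectors are $x_{k,2},\dots,x_{k,p-1}$ in every cycle. Since $l<p$, the only previous vector that enlarges the search space is $x_{k-1,1}$. The iteration in the original block is therefore unchanged.

Finally, suppose $e_0=\pi(T)Te_0$ with $\deg\pi<m$. For $p=1$, the first search space contains $x_{0,1}-\pi(C_0)C_0x_{0,1}=(1+o(1),o(\sigma))$. Hence $\rho_1=o(\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rotation}]
Put $\epsilon=16/\kappa\le1/36$, and define $\vartheta>0$ by $\cosh\vartheta=(1+\epsilon)/(1-\epsilon)$. Then $\vartheta\le3\sqrt\epsilon$. Let $q=1/\cosh2m\vartheta$, which is the factor in the upper bounds of \cite{Ov,BL}. We have
\begin{equation}\label{eq:q}
\log(1/q)\le2m^2\vartheta^2\le288m^2/\kappa\le\tfrac12 .
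\end{equation}

\emph{The rotation.} Let $\epsilon=\tau_0<\dots<\tau_m=1$ be the extremal points of the Chebyshev polynomial $U$ of degree $m$ for $[\epsilon,1]$, normalized by $U(0)=1$. Then $U(\tau_j)=(-1)^j/\cosh m\vartheta$. The Lagrange basis polynomial $\ell_j$ for these points has sign $(-1)^j$ at $0$. Hence the weights $w_j=|\ell_j(0)|/\cosh m\vartheta$ sum to one, and
\begin{equation}\label{eq:quad}
\sum_j(-1)^jw_j\pi(\tau_j)=\pi(0)/\cosh m\vartheta\qquad(\deg\pi\le m).
\end{equation}
Regard $E=\mathbb C^{m+1}$ as a real inner product space, and let $\hat T=\operatorname{diag}(\tau_j)$. Define
\[
\zeta_j=(-1)^j\sqrt{q(1+q)/2}+\mathrm i\sqrt{q(1-q)/2},\qquad z_k=(\sqrt{w_j}\,\zeta_j^k)_{j=0}^m .
\]
Since $\cosh^2m\vartheta=(1+q)/(2q)$, we have $|\zeta_j|^2=q$, $\operatorname{Re}(\zeta_j^2)=q^2$ and $2\operatorname{Re}\zeta_j=(1+q)U(\tau_j)$. With \eqref{eq:quad}, this gives, for real $\pi$ of degree at most $m$,
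\begin{gather*}
|z_k|^2=q^k,\qquad\ip{z_{k+1}}{\pi(\hat T)z_k}=q^{k+1}\pi(0),\qquad\ip{z_{k+1}}{z_{k-1}}=q^{k+1},\\
z_{k+1}-z_k=q(z_k-z_{k-1})+(1+q)(U(\hat T)-I)z_k .
\end{gather*}
So $z_{k+1}$ is the projection of $z_k$ onto the orthogonal complement of
\begin{equation}\label{eq:rotspace}
\K_m(\hat T,\hat Tz_k)+\spn\{z_k-z_{k-1}\}.
\end{equation}
This space has dimension $m+1$, because the $\tau_j$ are distinct and the $\zeta_j$ are not real.

\emph{Entering the rotation.} Let $H=\R v\oplus E$ with $|v|=1$, and define $T$ by
\[
\ip{T(\alpha v+z)}{\alpha v+z}=\alpha^2+\ip{\hat T(z-\alpha z_0)}{z-\alpha z_0}.
\]
The map $(\alpha,z)\mapsto(\alpha,z-\alpha z_0)$ and its inverse have norm at most $2$, so $\cond T\le16/\epsilon=\kappa$. The compression of $T$ to $E$ is $\hat T$. For $e_0=v+z_0$ we have $Te_0=v$ and $\K_m(T,v)=\R v\oplus K$, where $K=\K_{m-1}(\hat T,\hat Tz_0)$ consists of real vectors.

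If $m=1$, put $y_0=z_1-z_0+(1-q)v$ and let $\Phi$ be the identity on $E$.

If $m\ge2$, let $g$ be the projection of $z_0$ onto $K$. The Chebyshev bound of degree $m-1$ and the concavity of $\tanh$ give
\[
|g|^2\ge\tanh^2((m-1)\vartheta)\ge\tfrac1{16}\tanh^2(2m\vartheta)\ge(1-q)/16 .
\]
Put $y_0=z_1-z_0+(1-q)g/|g|^2$. Then $|y_0|\le5\sqrt{1-q}$, and $\operatorname{Im}y_0=hz_0$ with $h=\sqrt{q(1-q)/2}\ge\frac12\sqrt{1-q}$. The map
\[
\Phi z=z-h^{-1}\ip z{\mathrm iz_0}\operatorname{Re}y_0
\]
fixes real vectors and sends $y_0$ to $\mathrm ihz_0$. It and its inverse have norm at most $11$.

In both cases let $W=\Phi^*\Phi$ on $E$ and $Wv=122v$. Then $\cond W\le122\cdot121<\frac12\exp(11)$ and $y_0\perp e_0$. The first search space is $\spn\{y_0,v\}+K$, of dimension $m+1$. This is immediate for $m=1$. For $m\ge2$ it holds because $Wy_0\perp\R v\oplus K$, so that $P$ is the identity on $\K_m(T,v)$.

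This search space contains $e_0-z_1$ and is orthogonal to $z_1$. Thus $e_1=z_1$ and $y_1=v$. In each later cycle, $P$ is the orthogonal projection onto $E$, and the search space is $\R v$ plus \eqref{eq:rotspace}. All cycles are therefore regular, and $e_k=z_k$ for $k\ge1$.

For $N=\lfloor\kappa\Lambda/(1152m^2)\rfloor$, inequality \eqref{eq:q} gives $|e_N|^2/|e_0|^2\ge\frac12\exp(-\Lambda/4)>\exp(-\Lambda)$. Lemma \ref{lem:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:traj}]
The vector $e_{k,i}$ lies in $\spn\{\xi_{-1,i},\dots,\xi_{k-1,i}\}$. We show by induction that
\[
|e_{k,i}|^2=q^kw_i,\qquad\ip{e_{k,i}}{e_{k-1,i}}=r_iq^{k-1}w_i .
\]
The initial cases follow from \eqref{eq:rec}. If the identities hold up to $k\ge1$, then $d_{k,i}=r_ie_{k,i}-qe_{k-1,i}$ satisfies
\[
d_{k,i}\perp V_k,\qquad\ip{d_{k,i}}{e_{k-1,i}}=-q^{k-1}\gamma_i^2,\qquad|d_{k,i}|^2=q^k\gamma_i^2 .
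\]
The three terms of $e_{k+1,i}$ in \eqref{eq:rec} are therefore orthogonal. This gives $\ip{e_{k+1,i}}{e_{k,i}}=r_iq^kw_i$ and $|e_{k+1,i}|^2=q^k(r_i^2w_i+\gamma_i^2)=q^{k+1}w_i$. It also shows that $n_k$ is the projection of $e_{k+1}$ onto $V_k$.

By \eqref{eq:ids}, $n_k$ is orthogonal to $y_k$ and $T_0e_k$, and $\ip{e_{k+1}}{e_k}=q^{k+1}w$. By the choice of $b$,
\[
\ip{e_{k+1}}{e_{k-1}}=q^{k-1}\Bigl(qw-(1+b)\sum\gamma_i^2\Bigr)=q^{k+1}w .
\]
Hence $e_{k+1}$ is orthogonal to $s_k$, to $s_{k-1}$ and to $S_k$.

The vector $s_k-bqs_{k-1}$, or $s_0$ when $k=0$, lies in $V_k$ by \eqref{eq:rec}. It is orthogonal to $e_{k+1}$ and thus to $n_k$. So $s_k\in S_k$, which proves the statement about the projection.

Finally, the orthogonal sum $(V_k\cap n_k^\perp)\oplus D_k\oplus\R y_{k+1}$ has dimension $m+1$. For $k\ge1$, the vector $d_{k,1}$ is orthogonal to this sum but not to $s_{k-1}$.
\end{proof}

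\begin{proof}[Proof of Lemma \ref{lem:f}]
We take $h_k=h'+h''$, where $h'\in J_{-1}+\dots+J_{k-1}$ and
\[
h''=\Omega^{-1}\sum(\tau_i-\zeta_k)\gamma_i\xi_{k,i}-y_k .
\]
This gives $f_k$ the $J_k$ component required in (a). By \eqref{eq:ids}, $h''\perp y_k$, and hence $h''\perp S_{k-1}$. Its first two coordinates are $O(\sqrt\delta)$ by \eqref{eq:sizes}. Orthogonality to $y_k$ then makes the third $O(\delta)$. It remains to choose $h'$.

For $k=0$, let $h'=\Omega^{-1}\sum\tau_ir_ie_{0,i}\in J_{-1}$. Its norm is $O(\sqrt\delta)$, so (a)--(c) hold.

For $k=1$, let $h'=-qe_1/(\omega_1\Omega)$. Then (a) holds because $(\tau_i-1)r_i=-q$. The vector $e_1$ is orthogonal to $S_0$ and to every $y_j$, and $|h'|^2\lesssim\delta/a$. For $v\in S_j$,
\[
|\ip{e_1}v|=|\ip{e_1-e_{j+1}}v|\lesssim j\sqrt a\,|v|,
\]
since each step has squared norm at most $(1-q)w$. This proves (b) and (d).

For $k\ge2$, put $\varphi_i=q^k\tau_ir_iw_i/(\omega_k\Omega)$. Determine $h'\in J_{k-3}\oplus J_{k-2}$ by
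\begin{equation}\label{eq:hprime}
\ip{h'}{e_{k-2,i}}=-\frac{\varphi_i}{bq},\qquad\ip{h'}{e_{k-1,i}}=0\qquad(i=1,2,3).
\end{equation}
The coefficient of $\xi_{j-1,i}$ in $e_{j,i}$ is $\gtrsim q^{j/2}\gamma_i$. The first equation therefore fixes the $\xi_{k-3,i}$ coordinate of $h'$. By \eqref{eq:rec}, this coordinate contributes $O(|\varphi_i|)$ to the second equation, which then fixes the $\xi_{k-2,i}$ coordinate.

Both coordinates are $\lesssim|\tau_ir_iw_i|/(\gamma_i\Omega)$ in absolute value. By \eqref{eq:sizes}, this is $O(\sqrt\delta)$ for $i=1,2$ and $O(\delta)$ for $i=3$. Since $\eta_1,\eta_2=O(\sqrt\delta)$, we obtain (c).

By \eqref{eq:rec} and \eqref{eq:hprime}, $\ip{h'}{e_{k,i}}=\varphi_i$, which gives (a). Also $h'\perp V_{k-1}$, and $\ip{h'}{s_{k-2}}=\sum\varphi_i/(bq)=0$ by \eqref{eq:ids}. This gives (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:W}]
The constant $\beta\ge8$ is fixed below, and $c_0$ is then taken so small that $\beta\delta\le1/4$. Let $k_0$ be the least integer with $2^{k_0}\ge\beta(1+\delta/a)$. Put $\mu_{-1}=\mu_0=1$ and
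\[
\mu_{k+1}=2\mu_k\quad(0\le k<k_0),\qquad\mu_{k+1}=(1+\beta\delta)\mu_k\quad(k\ge k_0).
\]
For $v\in H$ and $0\le j\le N$, let $\alpha_j=\ip v{y_j}$, and let $v^{(j)}$ be the component of $v$ in $(J_j\cap y_j^\perp)\oplus D_j$. Let $\alpha_{-1}=0$, and let $v^{(-1)}$ be the component in $J_{-1}$. Define
\begin{equation}\label{eq:W}
\begin{gathered}
\ip{Wv}v=\sum_{j\ge-1}\mu_j\bigl(\alpha_j^2+\tfrac12|v^{(j)}|^2\bigr)+2\sum_{j\ge0,\,j\ne1}\mu_j\alpha_j\ip{h_j}v+\Psi(v),\\
\Psi(v)=2\mu_1\bigl(\alpha_1\ip{h_1}v+\ip{h_1}v^2\bigr).
\end{gathered}
\end{equation}
By Lemma \ref{lem:f}, $\ip{h_j}{y_k}=0$ if $j\le k+1$ or $j=1$. Hence
\begin{equation}\label{eq:Wy}
Wy_k=\mu_kf_k+\sum_{j\ge k+2}\mu_j\ip{h_j}{y_k}y_j,\qquad\ip{Wy_k}{y_k}=\mu_k .
\end{equation}

\emph{Conditioning.} By Lemma \ref{lem:f}(c), for $j\ne1$,
\[
|\ip{h_j}v|\lesssim\sum_{j-3\le j'\le j}\bigl(\delta|\alpha_{j'}|+\sqrt\delta\,|v^{(j')}|\bigr),
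\]
and $\mu_j\le8\mu_{j'}$ in this range. By Young's inequality, the middle term of \eqref{eq:W} has absolute value at most
\begin{equation}\label{eq:middle}
\sum_j\mu_j\bigl(\beta_0\delta\alpha_j^2+\tfrac18|v^{(j)}|^2\bigr),
\end{equation}
where $\beta_0$ is absolute and does not depend on $\beta$. We take $\beta>\beta_0$. Since $\Psi(v)\ge-\frac12\mu_1\alpha_1^2$, it follows that $W\ge\frac14I$. Its largest eigenvalue is $\lesssim\mu_N+\delta/a$, and $\mu_N\le2\beta(1+\delta/a)\exp(\beta\delta N)$. This proves the bound on $\cond W$.

\emph{The maximizer.} By \eqref{eq:Wy} and Lemma \ref{lem:f}(b), $Wy_{k+1}-\mu_{k+1}y_{k+1}\perp S_k$. It therefore suffices to show that $\ip{Wv}v<\mu_{k+1}$ for unit vectors $v\in S_k\cap y_{k+1}^\perp$. Such vectors have $\alpha_j=0$ and $v^{(j)}=0$ for $j>k$.

If $k<k_0$, Lemma \ref{lem:f}(d) gives $\Psi(v)\lesssim(k+1)^2\sqrt\delta$. For small $c_0$ this implies $\Psi(v)\le2^{k-1}=\mu_k/2$. With \eqref{eq:middle}, we get $\ip{Wv}v\le\frac74\mu_k<\mu_{k+1}$.

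If $k\ge k_0$, then $\mu_k\ge\beta(1+\delta/a)$ and $\mu_1\le\mu_k/4$. For a sufficiently large absolute $\beta$, Lemma \ref{lem:f}(d) gives
\[
\Psi(v)\le2\alpha_1^2+O(\delta/a)\sum_j|v^{(j)}|^2\le\frac{\mu_k}4\Bigl(\alpha_1^2+\sum_j|v^{(j)}|^2\Bigr).
\]
With \eqref{eq:middle}, we get $\ip{Wv}v\le(1+\beta_0\delta)\mu_k<\mu_{k+1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:T}]
Let $F_k=\bigoplus_{j\ge k}(J_j\oplus D_j)$. We prove the following by downward induction on $k$.
\begin{quote}
For every $\epsilon>0$ there is a symmetric $T$ at distance less than $\epsilon$ from $T_0$, and equal to $T_0$ on $F_k^\perp$, for which cycles $k,\dots,N-1$ from the state $(e_k,y_k,s_{k-1})$ are regular and end at distance less than $\epsilon$ from $e_N$.
\end{quote}
The case $k=N$ is trivial, and the case $k=0$ is the lemma.

Take $T$ from the case $k+1$. By decreasing $\epsilon$, we may assume that $T$ is SPD and that its spectrum on $F_{k+1}$ avoids both the zeros of $R$ and the spectrum of $T_0$ on $D_k$. The spaces $V_k,J_k,D_k,F_{k+1}$ are invariant under $T$, and $T=T_0$ on the first three.

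Write $e,y,n,\zeta$ for $e_k,y_k,n_k,\zeta_k$. Let $f$ and $P$ be as in \eqref{eq:model}, and put $C=PT$ and $u=Ce$. By Lemmas \ref{lem:f} and \ref{lem:W}, $f$ is orthogonal to $D_k$ and $y_{k+1}$, and its projection onto $V_k$ is a nonzero multiple of $(T_0-\zeta I)n$.

\emph{Step 1: the Krylov sequence of $u$ has exactly four dimensions.} Put $\nu=(T_0-I)^{-1}n$. Both $n$ and $\nu$ are orthogonal to $y$, by \eqref{eq:ids}. Thus, for $g\in V_k\cap f^\perp$,
\begin{equation}\label{eq:left}
\ip n{Cg}=\zeta\ip ng,\qquad\ip\nu{Cg}=\ip\nu g+\ip ng .
\end{equation}
The four-dimensional space $G=V_k\cap f^\perp\cap n^\perp$ is therefore invariant under $C$. It contains $u$, and $G+\R y=V_k\cap n^\perp$.

The $E_k$ component of $C^ju$ is $T_0^{j+1}e$. These components are independent for $j=0,1,2$, and the $E_k$ component of $\chi(C)u$ is zero. On the other hand,
\[
\ip\nu{\chi(C)u}=\chi(1)\ip\nu{T_0e}=-\chi(1)\,q^{k+1}\sum\frac{\tau_iw_i}{(1-\tau_i)^2}\ne0 .
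\]
Hence $G=\K_4(C,u)$, and the eigenvalues of $C$ on $G$ are $\tau_1,\tau_2,\tau_3,1$. In particular, $\psi(C)u=0$ for $\psi(z)=(z-1)\chi(z)$.

\emph{Step 2: a resolvent identity.} For all but finitely many $z$, the vector $g(z)=(zI-C)^{-1}u$ lies in $G$ and has the form $(zI-T_0)^{-1}(T_0e+\sigma(z)y)$ with a scalar $\sigma(z)$. The condition $g(z)\perp n$ reads
\[
q^k\sum\frac{\tau_ir_iw_i}{z-\tau_i}+\sigma(z)\,\omega_k\sum\frac{\gamma_i\eta_i}{z-\tau_i}=0 .
\]
By \eqref{eq:ids}, the last sum is a nonzero constant times $(z-1)/\chi(z)$. Also $\ip y{g(z)}=\sigma(z)\sum\eta_i^2/(z-\tau_i)$. Comparing with \eqref{eq:R}, we find
\begin{equation}\label{eq:resolvent}
\psi(z)\ip y{(zI-C)^{-1}u}=c'R(z)\qquad\text{for a constant }c'\ne0 .
\end{equation}

\emph{Step 3: choosing the remaining $m-4$ directions.} The space $U=(J_k\oplus F_{k+1})\cap f^\perp$ is invariant under $C$ and contains $y_{k+1}$. The functionals given by $n$ and $\nu$ are independent on $J_k$ and vanish at $y$. They are therefore independent on the invariant plane $J_k\cap f^\perp$. By \eqref{eq:left}, the eigenvalues of $C$ on this plane are $\zeta$ and $1$. On the quotient of $U$ by this plane, $C$ acts as $T$ does on $F_{k+1}$. On $D_k$ we have $C=T_0$.

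Let $\pi$ be the characteristic polynomial of $T_0$ on $D_k$, and let $d\in D_k$ be a cyclic vector. If $m=5$, take $\pi=1$ and $d=0$. By the preceding paragraph, $\pi(C)$ is invertible on $U$, and $R(C)$ is invertible on $D_k\oplus U$. For $\alpha'>0$ we may thus define
\[
\tilde g=d+\alpha'\pi(C)^{-1}y_{k+1},\qquad g=R(C)^{-1}\tilde g\in F_k\cap f^\perp .
\]
The space $\K_{m-4}(C,\tilde g)$ is spanned by the vectors $C^j\tilde g$ with $j<m-5$ together with $\pi(C)\tilde g=\alpha'y_{k+1}$. It tends to $D_k\oplus\R y_{k+1}$ as $\alpha'\to0$.

\emph{Step 4: the perturbation.} Let $T_\alpha=T+\alpha(yg^T+gy^T)$, which equals $T_0$ on $F_k^\perp$. Since $Py=0$, $Pg=g$ and $e\perp F_k$, we have
\[
C_\alpha:=PT_\alpha=C+\alpha gy^T,\qquad C_\alpha e=u .
\]
Expand $C_\alpha^j=C^j+\alpha\sum_{j'<j}C^{j-1-j'}gy^TC^{j'}+O(\alpha^2)$, and use $\psi(C)u=0$. This shows that $\psi(C_\alpha)u/\alpha\to\widetilde R(C)g$ as $\alpha\to0$, where
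\[
\widetilde R(z)=\ip y{(\psi(z)I-\psi(C))(zI-C)^{-1}u}=c'R(z)
\]
by \eqref{eq:resolvent}. The limit is therefore $c'\tilde g$.

The space $\K_m(C_\alpha,u)$ is spanned by the vectors $C_\alpha^ju$ with $j\le3$ and $C_\alpha^j\psi(C_\alpha)u/\alpha$ with $j\le m-5$. For small fixed $\alpha'$, these tend to a basis of $G+\K_{m-4}(C,\tilde g)$ as $\alpha\to0$.

Now add $y$ and $s_{k-1}$, and compare with \eqref{eq:Sk}. If we choose first $\alpha'$ and then $\alpha$ small, the search space of cycle $k$ has full dimension and is arbitrarily close to $S_k$. By Lemmas \ref{lem:traj} and \ref{lem:W}, this cycle is regular, and its result is arbitrarily close to $(e_{k+1},y_{k+1},s_k)$. The later cycles are regular for $T$ from that state, so they depend continuously on the state and on the operator. Hence $T_\alpha$ has the required properties, and the induction is complete.
\end{proof}

\end{document}
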